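# The Exact Cost of Restricted Sampling in Adaptive Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper we determine how many columns it takes to learn the rank-$r$ structure of a noisy matrix with $d$ rows, when only $k>r$ adaptively chosen entries of each column can be observed. Without noise, counting degrees of freedom gives $r(d-r)/(k-r)$. For $k\le 2r$ and large $d$, we show that this count remains correct under noise, up to logarithmic factors, at any small fixed relative error. This holds for sub-Gaussian columns with arbitrary covariance, regardless of coherence, condition number, eigengap or noise level. For small noise and every $k$, we also find the minimax relative error from $N$ columns, including its leading constant: it is $r(d-r)/((k-r)N)$. One polynomial-time algorithm attains both bounds.**

## I. Introduction

Low-rank matrix completion (LRMC) asks us to infer a matrix of approximate rank $r$ from some of its entries. The classical theory assumes random sampling and bounded coherence [2]. Adaptive methods weaken these assumptions, typically by observing some columns in full [3–5]. In a recommender system, this means asking one user to rate every item.

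Pimentel-Alarcón and Nowak [1] showed that full columns are unnecessary. Their algorithm recovers almost every noiseless column space from $r(d-r)$ columns with $r+1$ entries each, which is the minimum. Under i.i.d. noise they prove convergence, but give no rate. This leaves open whether minimal sampling survives noise, and whether coherence then returns in the error bound.

We answer both questions when the restriction is a budget of $k$ entries per column. Without noise, $r$ of these entries determine the coefficients of the column, and the other $k-r$ give equations for the column space. We show that the same accounting governs the noisy problem, for every column space. It gives the number of columns up to logarithmic factors under noise of any size and covariance. Under small noise it gives the error with the exact constant.

### Organization of the paper

Section II contains the model, the algorithm and our three theorems. Section III compares them with earlier work, and Section IV proves them.

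## II. Model, algorithm and main results

Let $1\le r<k\le d$. The columns of the data matrix are independent copies of a random vector $y\in\mathbb R^d$, with unknown second moment $\Sigma=\mathbb E\,yy^{\mathsf T}$. For each column, an algorithm uses its earlier observations to choose a set $\omega$ of at most $k$ rows, and sees $y_\omega$. We assume the following.

**A1** There is a known $K\ge2$ such that $\|\langle v,y\rangle\|_{\psi_2}\le K(v^{\mathsf T}\Sigma v)^{1/2}$ for all $v$.

Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Every Gaussian vector satisfies **A1** with an absolute constant, so $\Sigma$ is unrestricted.

The loss of a subspace $S$ with orthogonal projector $P_S$ is
$$L(S)=\mathbb E\operatorname{dist}(y,S)^2=\operatorname{tr}(P_S^\perp\Sigma).$$
Let $S^\star$ minimize $L$ among $r$-dimensional subspaces, and let $L^\star=L(S^\star)$. Our results involve the quantities
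$$N_0=\frac{r(d-r)}{k-r}+d+r^2,\qquad R=\frac{r(d-r)}{(k-r)N}.$$
The notation $\tilde O$ hides factors polynomial in $K$ and $\log(d/\varepsilon\delta)$.

Our strategy is to sample sets of rows in proportion to the squared volume that they span under the current estimate.

> **Algorithm 1**
> 1. *Initialize.* Select $r$ rows by a tournament and regress the others on them (Section IV-B).
> 2. *Improve.* Run rounds of Algorithm 2, letting the dimension of the estimate grow from $r$ to at most $k-1$ (Sections IV-C and IV-D).
> 3. *Trim.* Run further rounds on a small random set of rows to return to dimension $r$ (Section IV-D).
> 4. *Polish.* Spend the remaining columns on unbiased gradient corrections (Section IV-E).

Our first result requires nothing beyond **A1**.

**Theorem 1.** *Let **A1** hold and $0<\varepsilon,\delta\le\frac12$. Steps 1–3 run in polynomial time and use $\tilde O(N_0/\varepsilon^6)$ columns. With probability at least $1-\delta$, they return an $r$-dimensional subspace $\hat S$ with*
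$$L(\hat S)\le(1+\varepsilon)L^\star .$$

In particular, recovery is exact when $\Sigma$ has rank $r$. Given $\hat S$, any further column can be completed from $r$ entries with expected squared error at most $(r+1)L(\hat S)$, by Lemma 1(a) below.

For the next result, define
$$\operatorname{Risk}=\mathbb E\min\Big\{\frac{L(\hat S)-L^\star}{L^\star},\,1\Big\},\qquad \kappa=\frac{\mathbb E\big[\operatorname{dist}(y,S^\star)^2\;y^{\mathsf T}\Sigma_\star^{+}y\big]}{rL^\star},$$
where $\Sigma_\star=P_{S^\star}\Sigma$ and $^+$ denotes the pseudoinverse. We have $\kappa=1$ whenever $P_{S^\star}y$ and $P_{S^\star}^\perp y$ are independent, as they are for every centered Gaussian. In general $\kappa=O(K^4)$.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let **A1** hold, $0<\varepsilon\le\frac12$ and $\Lambda=K\log(eN)/\varepsilon$. If*
$$N\ge\Lambda^{C_0}N_0\qquad\text{and}\qquad\lambda_r(\Sigma)\ge\Lambda^{C_0}\,d\,L^\star>0,$$
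*then Algorithm 1, given $N$ columns, achieves $\operatorname{Risk}\le(\kappa+\varepsilon)R$ in polynomial time.*

The converse holds already for i.i.d. Gaussian noise of known variance.

**Theorem 3.** *Let $y=B\theta+\sigma z$, where $\theta$ and $z$ are independent standard Gaussian vectors, and $B\in\mathbb R^{d\times r}$ satisfies $B^{\mathsf T}B\succeq I$. For every $N$,*
$$\liminf_{\sigma\to0}\ \inf_{\text{algorithms}}\ \sup_B\ \operatorname{Risk}\ \ge\ \frac{R}{1+3R}.$$

Together, Theorems 2 and 3 identify the minimax risk. Over the centered Gaussian distributions allowed by Theorem 2, it equals
$$\big(1+O(\varepsilon)\big)\,\frac{r(d-r)}{(k-r)N}.$$

Theorem 3 also shows that the guarantee of Theorem 1, with $\delta\le\varepsilon\le\frac1{12}$, requires at least $r(d-r)/(4\varepsilon(k-r))$ columns. For fixed $\varepsilon$, Theorem 1 is therefore optimal up to logarithmic factors whenever $k\le2r$ and $d-r\ge r(k-r)$. For the minimal budget $k=r+1$, this covers every $d\ge2r$.

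## III. What one entry is worth

With full columns the minimax risk is $r/N$. Under small noise, a column observed in $k$ well-chosen entries is thus worth a fraction $(k-r)/(d-r)$ of a full one. This fraction is attainable for every column space, however coherent, and no algorithm improves on it uniformly.

The estimator of [1] has a perturbation bound [6]. It involves a smallest singular value that depends on the subspace and the sampling pattern, and that value can be arbitrarily small.

Krishnamurthy and Singh [3, 4] and Balcan and Zhang [5] allow deterministic columns. Their guarantees depend on coherence, and they either observe full columns or give an error proportional to the norm of the whole matrix. Kim and Bayati [8] study alternating minimization with actively chosen entries.

Gonen et al. [7] need only two entries per column, but their error is additive. Turning it into a relative error costs a number of columns that diverges as the noise vanishes.

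Saad-Falcon, Ancelin and Romberg [9] find the minimax rate, up to a constant factor, for $r=1$ and two adaptive *dense* linear measurements per column. Their result allows larger noise than Theorem 2. Ours covers every rank and budget, uses only entries, and gives the constant.

Relative-error approximation of a positive semidefinite matrix is possible from $\tilde O(rd)$ of its *exact* entries, for fixed $\varepsilon$ [10, 11]. In our setting the sampling error in a single entry of $\Sigma$ may exceed $L^\star$ by an arbitrary factor, so these results do not apply.

Several of our tools are borrowed:

- Volume sampling and identities of the type in Lemma 1 come from [12, 13]. The term $\rho w^{\mathsf T}$ in that lemma is the GROUSE direction [14].
- The initialization adapts tournament pivoting [15] and the directional heights of [16].
- The expected inverse of a determinantally sampled submatrix appears in [17].
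- The link between principal submatrices and hyperbolicity cones appears in [18].
- Algorithm 2 draws on Gaussian proportional scaling [19] and follow-the-leader methods [20].

## IV. Proofs

We write $C$ for absolute constants, which may change from line to line. The subscript $\omega$ restricts a vector or a basis to the rows in $\omega$, and a symmetric matrix to its principal submatrix. Restricted objects are padded with zeros when needed. The statement $X=(1\pm\xi)Y$ means $(1-\xi)Y\preceq X\preceq(1+\xi)Y$.

We use three standard facts.

**F1** For $\xi\le1$, the sample second moment of $CK^4(|\omega|+\log(2/\delta))/\xi^2$ copies of $y_\omega$ is $(1\pm\xi)\Sigma_\omega$ with probability at least $1-\delta$ [21].

**F2** For any matrices $F_1,F_2$, we have $\mathbb E\|F_1y\|^2\|F_2y\|^2\le CK^4\,\mathbb E\|F_1y\|^2\,\mathbb E\|F_2y\|^2$. This follows from **A1** and Cauchy–Schwarz.

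**F3** Suppose an estimate lies within $\xi$ of its target with probability $3/4$, in a computable metric. From $O(\log(1/\delta))$ independent copies we can select one that lies within $3\xi$ with probability $1-\delta$ [22].

All the determinantal distributions below can be sampled in polynomial time [13, 23].

### A. Volume sampling

Write $\operatorname{vol}(F)=\det(F^{\mathsf T}F)$. Let $U$ be an orthonormal basis of a subspace $S$ of dimension $s\le k$. *Volume sampling* draws a set $\omega$ of size $k$ with probability $\operatorname{vol}(U_\omega)/\binom{d-s}{k-s}$.

For a fixed vector $y=U\theta+e$ with $e\perp S$, put
$$w=U_\omega^+y_\omega,\qquad \rho=y_\omega-U_\omega w .$$
Then $\rho\perp S$ and $\|\rho\|\le\|e\|$.

**Lemma 1.** *(a)* $\ \mathbb E\|w-\theta\|^2+\mathbb E\|\rho\|^2\|U_\omega^+\|_F^2\le s\|e\|^2$.

*(b) If $k>s$ and $\alpha=(d-s)/(k-s)$, then*
$$\alpha\,\mathbb E\|\rho\|^2=\|e\|^2,\qquad \alpha\,\mathbb E\,P_S^\perp\big(\rho w^{\mathsf T}-\|\rho\|^2(U_\omega^{+})^{\mathsf T}\big)=e\theta^{\mathsf T}.$$

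*Proof.* If $F$ has $p\le k$ columns, the Cauchy–Binet formula gives
$$\sum_{|\omega|=k}\operatorname{vol}(F_\omega)=\binom{d-p}{k-p}\operatorname{vol}(F).\tag{1}$$

For (a), let $F$ be $U$ with its $a$-th column replaced by $e$. Then $\operatorname{vol}(F)=\|e\|^2$. Whenever $\operatorname{vol}(U_\omega)>0$,
$$\operatorname{vol}(F_\omega)=\operatorname{vol}(U_\omega)\big((w-\theta)_a^2+\|\rho\|^2[(U_\omega^{\mathsf T}U_\omega)^{-1}]_{aa}\big).$$
Apply (1) and sum over $a$.

For (b), take $F=[U\ y]$, so that $\operatorname{vol}(F_\omega)=\operatorname{vol}(U_\omega)\|\rho\|^2$. Then (1) is the first identity. For the second, differentiate (1) in $U$. Terms with $\operatorname{vol}(U_\omega)=0$ are at their minimum and have zero gradient. The other terms have gradient
$$2\operatorname{vol}(U_\omega)\big(\|\rho\|^2(U_\omega^+)^{\mathsf T}-\rho w^{\mathsf T}\big),$$
while $\operatorname{vol}(F)$ has gradient $2(\|e\|^2U-e\theta^{\mathsf T})$. Multiply by $P_S^\perp$. ∎

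For a random column, $\alpha\|\rho\|^2$ has mean $L(S)$ and second moment at most $\alpha\,\mathbb E\|e\|^4\le CK^4dL(S)^2$. By **F3**, $\tilde O(d/\varepsilon^2)$ columns estimate $L(S)$ within a factor $1\pm\varepsilon$. We call this *validation*.

### B. Initialization

**Lemma 2.** *Let $k\le2r$. From $\tilde O(rd/(k-r))$ columns we can find, with probability $1-\delta$, an $r$-dimensional subspace $S_0$ with $L(S_0)\le\exp(C\log^3d)\,L^\star$.*

*Proof.* Regard the coordinates $y_i$ as vectors in the Hilbert space of square-integrable random variables. Their Gram matrix is $\Sigma$. We build a set $B$ of rows in phases, starting from $B=\emptyset$.

Suppose $h=r-|B|\ge1$, and let $t=\lceil h/2\rceil$. Let $v_i$ be the component of $y_i$ orthogonal to $\{y_b:b\in B\}$. Consider a group $\mathcal G$ of at most $k-|B|$ other rows. By **F1** and monotonicity of Schur complements, $\tilde O(r)$ columns observed on $B\cup\mathcal G$ give the Gram matrix of $\{v_i\}_{i\in\mathcal G}$ within $1\pm\frac12$.

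In this estimated geometry, select $\min(t,\text{rank})$ independent vectors, indexed by $I\subset\mathcal G$, such that no single swap more than doubles the volume of their parallelepiped. This takes polynomial time [24]. We claim that every subspace $E$ of dimension less than $t$ satisfies
$$\max_{i\in\mathcal G}\operatorname{dist}(v_i,E)\le6t\max_{a\in I}\operatorname{dist}(v_a,E).\tag{2}$$

Let $u$ be the maximum on the right. Write $v_i=\sum_{a\in I}c_av_a+v'$, with $v'$ orthogonal to the selected vectors in the estimated geometry. Let $h_a$ be the estimated distance from $v_a$ to the span of the other selected vectors. The swap condition gives $|c_a|\le2$, and it bounds the estimated norm of $v'$ by $2\min_ah_a$.

If $|I|<t$, then $v'=0$. Otherwise, some combination of the $v_a$ whose largest coefficient has magnitude $1$ is orthogonal to $E$. Its norm is at most $tu$, so $\min_ah_a\le\sqrt{3/2}\,tu$ and $\|v'\|\le4tu$. This proves (2).

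Now split the rows outside $B$ into $O(d/(k-r))$ groups and select from each. Since $2t\le k-|B|$, we can merge the survivors of pairs of groups and select again, until one set $I$ remains. Chaining (2) shows that it holds between all rows and this final $I$, with factor $f=(6r)^{1+\lceil\log_2d\rceil}$. Add $I$ to $B$.

If $|I|<t$, taking $E=\operatorname{span}\{v_a\}_{a\in I}$ shows that all new residuals vanish, and we stop. Otherwise, take $E$ spanned by all but one of the selected vectors. This shows that no swap increases their true volume by more than a factor $f$. By [24, Theorem 3.2], projecting out $t$ such vectors gives, for every $i$,
$$\sigma_i(\text{new residuals})\le\sqrt{1+f^2t(d-t)}\ \sigma_{i+t}(\text{old residuals}).$$

There are at most $1+\log_2r$ phases. Hence the final residuals have total squared norm at most $\exp(C\log^3d)\,\lambda_{r+1}(\Sigma)$.

Finally, regress the remaining rows on $B$, taking $k-r$ rows at a time. By **F1**, each fitted residual has squared norm at most three times the optimum. Let $S_0$ contain the range of the fitted map $y_B\mapsto y$. ∎

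### C. One round

The next lemma is the core of Theorem 1. Let $L_s(V)$ be the least loss of an $s$-dimensional subspace of $V$.

**Lemma 3.** *Let $S_0\subset V$ be known subspaces, with $1\le\dim S_0=s-g\le s\le\dim V$ and $s<d$. Let $\tau>0$ be known, with $\tau\ge L(S_0)$. Algorithm 2 below observes*
$$\tilde O\Big(\frac{sd}{(g+1)\varepsilon^4}\Big)$$
*columns, in at most $s+1$ entries each. With probability at least $\frac12$, it returns an $s$-dimensional $\hat S\subset V$ with $L(\hat S)\le L_s(V)+\varepsilon\tau$.*

**A well-conditioned domain.** Add independent $\mathcal N(0,\tau/d)$ noise to every observed entry. In this subsection, $y$ and $\Sigma$ refer to the result. The loss of every $s$-dimensional subspace rises by the same amount, and **A1** holds with $CK$ in place of $K$. Moreover,
$$\Sigma\succeq(\tau/d)I,\qquad \operatorname{tr}(P_{S_0}^\perp\Sigma)\le2\tau .$$

Volume-sample $\dim S_0$ rows for $S_0$. By Lemma 1(a), with probability at least $0.9$ the interpolant $\hat y=Uw$ satisfies $\mathbb E_y\|y-\hat y\|^2\le20d\tau$. Use **F1** to obtain $\hat C=(1\pm\frac12)\,\mathbb E_y\hat y\hat y^{\mathsf T}$, and put $A_0=4\hat C+40d\tau I$. With probability at least $0.8$,
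$$\Sigma\preceq A_0\preceq12\Sigma+280d\tau I\preceq\Gamma\Sigma,\qquad\Gamma=300d^2 .$$
We condition on this event. Then $\Sigma$ belongs to the convex set
$$\mathcal D=\{A:\ A_0/\Gamma\preceq A\preceq A_0,\ \operatorname{tr}(P_{S_0}^\perp A)\le2\tau\}.$$

Let $\gamma$ be a sufficiently small constant multiple of $\varepsilon^2$, and set
$$\ell=4\log\frac{Kd\Gamma}\gamma,\quad m=\Big\lceil\frac{d\ell^2}\gamma\Big\rceil,\quad n=\Big\lceil\frac{CK^4(s+1)\ell^2}\gamma\Big\rceil,\quad\eta=\frac1{12},\quad c=\frac1{360\log\Gamma}.$$

**The divergence.** For positive definite $X,Y$, let $1+x_i$ be the eigenvalues of $Y^{-1}X$. Define
$$D(X\|Y)=\sum_i\psi(x_i),\qquad\psi(x)=x-\log(1+x).$$
This is the Bregman divergence of $-\log\det$. It is also twice the Kullback–Leibler divergence between centered Gaussians. Hence it does not increase when both matrices are compressed to a subspace, and
$$D_\mu(X\|Y):=D(X+\mu I\,\|\,Y+\mu I)$$
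is nonincreasing in $\mu$. We set $D_\infty=0$. For symmetric $W$ with $\|W\|\le\frac12$, maximizing over $X$ gives
$$\langle W,X-I\rangle-D(X\|I)\le-\operatorname{tr}W-\log\det(I-W)\le\|W\|_F^2.\tag{3}$$

**The sampling design.** Let $A\in\mathcal D$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The trace constraint gives $\sum_{a>s-g}\lambda_a\le2\tau$. Define
$$b(x)=\sum_{a\le s}\frac{x}{\lambda_a+x},\qquad\mu_0=\max\Big\{x\le\tau:\sum_{a\le s}(x-\lambda_a)_+\le8\tau\Big\}.$$

- If $b(\mu_0)\ge\ell$, call $A$ *slack*, and set $\mu=\mu_0$ and $j=\tau/\mu_0$.
- Otherwise call $A$ *tight*, set $j=1$, and let $\mu>\mu_0$ solve $b(\mu)=\ell$. If $s\le\ell$, take $\mu=\infty$.

We use two distributions on sets of rows.

- Design I draws a set of any size with probability proportional to $\det(A_\omega/\mu)$. It replaces the set by $\emptyset$ if $|\omega|>s+1$.
- Design II draws a set of size $s+1$ with probability proportional to $\det A_\omega$.

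The *design of $A$* is Design I if $A$ is slack, and the equal mixture of the two if $A$ is tight.

Since $x/(\lambda+x)\ge(1-\lambda/x)_+$, either $\mu_0=\tau$ or $b(\mu_0)\ge8\tau/\mu_0$. As $\ell\ge8$,
$$8\tau/\mu_0\le\max\{b(\mu_0),\ell\}.\tag{4}$$
We also have $\mu_0\ge\tau/s$. Summing $\mu_0-\lambda_a$ over $s-g<a\le s$ gives $g\mu_0\le10\tau$. Together with (4), these bounds imply
$$(g+1)/(2\ell)\le j\le s.\tag{5}$$

We associate four objects with $A$:

- $\hat S(A)$ is the leading $s$-dimensional eigenspace of the compression of $A$ to $V$.
- $\Delta(A)=\mathbb E_\omega D(\Sigma_\omega\|A_\omega)$, where $\omega$ follows the design of $A$.
- $\Pi_\omega=A^{1/2}A_\omega^{-1}A^{1/2}$ is an orthogonal projector of rank $|\omega|$.
- $Q$ projects onto the eigenvectors of $A$ with $a>s$ or $\lambda_a<\mu/2$.

The next lemma says that a matrix that fits $\Sigma$ on its own design has a nearly optimal eigenspace.

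**Lemma 4.** *Let $A\in\mathcal D$ and $\Delta'=2\Delta(A)+\gamma$.*

*(a)* $D_\mu(\Sigma\|A)\le\Delta'$.

*(b) If $\Delta'/j$ is below a small absolute constant, then $L(\hat S(A))\le L_s(V)+C\tau\sqrt{\Delta'/j}$.*

*(c)* $\mathbb E_\omega\operatorname{tr}(Q\Pi_\omega)\le C\ell j$.

*Proof.* Let $\mathcal Z(M)=\sum_\omega c_\omega\det M_\omega$ with $c_\omega\ge0$, and draw $\omega$ with probability $c_\omega\det A_\omega/\mathcal Z(A)$. Then $\mathbb EA_\omega^{-1}=\nabla\log\mathcal Z(A)$. Applying Jensen's inequality to $\log(\det\Sigma_\omega/\det A_\omega)$ gives
$$\mathbb E\,D(\Sigma_\omega\|A_\omega)\ge\langle\nabla\log\mathcal Z(A),\Sigma-A\rangle-\log\frac{\mathcal Z(\Sigma)}{\mathcal Z(A)}.\tag{6}$$
For both designs $\mathcal Z$ depends only on eigenvalues. This is why coherence plays no role.

*(a)* Assume $\mu<\infty$. For Design I before truncation, $\mathcal Z(M)=\det(I+M/\mu)$, and the right side of (6) equals $D_\mu(\Sigma\|A)$. By (4),
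$$\mathbb P(|\omega|>s+1)\le\mathbb E\,2^{|\omega|-s}=2^{-s}\prod_a\Big(1+\frac{\lambda_a}{\lambda_a+\mu}\Big)\le e^{-b(\mu)/2+2\tau/\mu}\le e^{-\ell/4}.$$
Since $D(\Sigma_\omega\|A_\omega)\le d\Gamma$, truncation changes the left side of (6) by at most $\gamma$. Design I is used with probability at least $\frac12$, which proves (a).

*(b), tight case.* For Design II, $\mathcal Z$ is the $(s+1)$-th elementary symmetric function of the eigenvalues. This polynomial is hyperbolic, so Gårding's theorem [25] gives two facts:

- The component $\mathcal K$ of $\{\mathcal Z\ne0\}$ containing the positive definite matrices is an open convex cone.
- The polynomial $x\mapsto\mathcal Z(xA+M)$ has only real roots, for every symmetric $M$.

Write $\mathcal Z(xA+\Sigma-A)=\mathcal Z(A)\prod_i(x+x_i)$. This is positive for $x\ge1$, so $x_i>-1$. The right side of (6) equals $\sum_i\psi(x_i)$. Hence $|x_i|<\xi:=C\sqrt{\Delta'}$ for all $i$.

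It follows that $\mathcal Z(xA\pm(\Sigma-A))\ne0$ for $x\ge\xi$. Thus both matrices $M_\pm=\xi A\pm(\Sigma-A)$ lie in $\mathcal K$.

Let $P$ be any rank-$s$ projector. Then $\mathcal Z(M_\pm+uP)>0$ for all $u\ge0$. In a basis diagonalizing $P$, we see that this polynomial in $u$ has degree at most $s$, and that its coefficient of $u^s$ is $\operatorname{tr}(P^\perp M_\pm)$. That coefficient is therefore nonnegative, which means
$$|\operatorname{tr}P^\perp(\Sigma-A)|\le\xi\operatorname{tr}(P^\perp A).$$
Among $s$-dimensional subspaces of $V$, $\hat S(A)$ minimizes $\operatorname{tr}(P^\perp A)$, and the minimum is at most $2\tau$. Its excess loss is thus at most $4\xi\tau$.

*(b), slack case.* Rescale so that $\mu=1$ and $\tau=j$. Then $\lambda_{s+1}\le2$. Indeed, if $\mu=\tau$ this follows from the trace constraint, and otherwise $\lambda_s<\mu$.

Compress $A$ and $\Sigma$ to $V$, keeping the same names. By interlacing, the eigenvalues of $A$ do not increase, and they drop by at most $2\tau$ in total. We now have
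$$D_1(\Sigma\|A)\le\Delta',\qquad\sum_{a\le s}(1-\lambda_a)_+\le10j,\qquad\sum_{a>s}\lambda_a\le2j .$$

Let $\hat P$ project onto $\hat S(A)$, and let $P$ project onto a best $s$-dimensional subspace of $V$. Put
$$u=\sqrt{\Delta'/j}\le\tfrac18,\qquad T=(A+I)^{-1}+u\hat P .$$
All eigenvalues of $T$ exceed $u$, so $T-uP$ is positive definite. Since $D\ge0$,
$$\begin{aligned}\Delta'&\ge D(\Sigma+I\|A+I)-D\big(\Sigma+I\,\|\,(T-uP)^{-1}\big)\\&=u\operatorname{tr}\big((P-\hat P)\Sigma\big)+\log\det\big((A+I)(T-uP)\big).\end{aligned}\tag{7}$$

Writing $P=UU^{\mathsf T}$, we have $\det(T-uP)=\det T\cdot\det(I-uU^{\mathsf T}T^{-1}U)$. By interlacing, this is smallest when $U$ consists of $s$ common eigenvectors of $T$ and $A$. Such a $U$ exchanges some indices $a\le s$ for equally many indices $a'>s$. Pairing them, the determinant in (7) is at least
$$\prod_{(a,a')}\big(1+u(\lambda_a+1)\big)\big(1-u(\lambda_{a'}+1)\big).$$

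Every factor is at least $1-9u^2$, because $\lambda_{a'}\le\min(\lambda_a,2)$. If $\lambda_a\ge\frac12$ and $\lambda_{a'}\le\frac14$, the factor is at least $(1+\frac32u)(1-\frac54u)\ge1$. At most $20j+8j$ pairs fail this condition. Hence (7) bounds the excess loss by
$$\Delta'/u+Cju\le C\tau\sqrt{\Delta'/j}.$$

*(c)* Before truncation, $\mathbb E\,\Pi_\omega=A^{1/2}\nabla\log\mathcal Z(A)A^{1/2}$. This matrix is diagonal in the eigenbasis of $A$, with entries $p_a\in[0,1]$. Truncation can only decrease it.

The number of $a\le s$ with $\lambda_a<\mu/2$ is at most $16j$ if $A$ is slack, and at most $3\ell/2$ if $A$ is tight. It remains to bound $\sum_{a>s}p_a$.

For Design I, $p_a=\lambda_a/(\lambda_a+\mu)$. By (4), the sum is at most $2\tau/\mu_0\le\max(2j,\ell/4)$.

For Design II, $p_a=\mathbb P(a\in\mathcal I)$, where $\mathcal I$ is a random $(s+1)$-set drawn in proportion to $\prod_{a\in\mathcal I}\lambda_a$. Let $Y$ count its elements above $s$. Then $\mathcal I$ misses exactly $Y-1$ indices $a\le s$. For $a\le s<a'$, swapping $a$ and $a'$ gives
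$$\lambda_a\,\mathbb P(a\notin\mathcal I,\ a'\in\mathcal I)\le\lambda_{a'},\qquad\text{so}\qquad\mathbb E[Y\mathbf 1_{a\notin\mathcal I}]\le2\tau/\lambda_a .$$
Since $A$ is tight, at most $2\ell$ indices $a\le s$ have $\lambda_a<\mu_0$. Summing over the others and using (4),
$$\mathbb E\,Y(Y-1-2\ell)\le4\tau\,b(\mu_0)/\mu_0\le\ell^2/2 .$$
Thus $\sum_{a>s}p_a=\mathbb EY\le3\ell$. ∎

It remains to find a matrix that fits $\Sigma$ on its own design.

> **Algorithm 2 (one round).** Put $\Phi_1(M)=D(M\|A_0)$. For $t=1,2,\dots$, stopping after the first step at which $j_1+\dots+j_t\ge m$:
> 1. Let $A=A_t$ minimize $\Phi_t$ over $\mathcal D$. Compute its parameters $\mu_t,j_t$ and draw $\omega$ from its design.
> 2. Observe two batches of $n$ columns on $\omega$. Let $X_1,X_2$ be the two sample second moments of $A_\omega^{-1/2}y_\omega$.
> 3. Put $G=(I+X_1)^{-1/2}$ and $W=G(X_2-I)G$. If $\|W\|>3$, replace $W$ by $0$. Put $Z_t=A_\omega^{-1/2}WA_\omega^{-1/2}$.
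> 4. Put $\Phi_{t+1}(M)=\Phi_t(M)+cD_{\mu_t}(M\|A_t)-\eta\langle Z_t,M-A_t\rangle$.
>
> Choose a step $t$ with probability proportional to $j_t$, and return $\hat S(A_t)$.

A batch of $\tilde O(s/\varepsilon^2)$ columns is too small to estimate $\Sigma_\omega$ accurately in the divergence $D$. The terms $cD_{\mu_t}$ compensate for this. They accumulate curvature in the leading directions, so that the errors there average out across steps.

*Proof of Lemma 3.* By (5) there are at most $1+2\ell m/(g+1)$ steps. Each uses $2n$ columns, which gives the stated count. The rest of the proof has three parts.

*Stability.* Let $\beta_t$ count the steps $u\le t$ with $\mu_u\le2\mu_t$. Up to an affine function, $\Phi_t(M)$ equals $-\log\det M-c\sum_{u<t}\log\det(M+\mu_uI)$, with the terms $\mu_u=\infty$ omitted. First-order optimality of $A_t$ therefore gives, for all $M\in\mathcal D$,
$$\Phi_{t+1}(M)\ge\Phi_t(A_t)+D(M\|A_t)+c\beta_tD_{2\mu_t}(M\|A_t)-\eta\langle Z_t,M-A_t\rangle.\tag{8}$$

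Let $\tilde Z_t=A_t^{1/2}Z_tA_t^{1/2}$. Then $\tilde Z_t=OWO^{\mathsf T}$, where $O=A^{1/2}A_\omega^{-1/2}$ is an isometry from $\mathbb R^\omega$ with $OO^{\mathsf T}=\Pi_\omega$.

Split a symmetric matrix $Z$ into the orthogonal parts $Z''=Q^\perp ZQ^\perp$ and $Z'=Z-Z''$. Define
$$q_t(Z)=\|Z'\|_F^2+\vartheta_t\|Z''\|_F^2,\qquad\vartheta_t=\min\{1,\,25/(c\beta_t)\}.$$
We claim that
$$\min_{\mathcal D}\Phi_{t+1}\ge\min_{\mathcal D}\Phi_t-\eta^2q_t(\tilde Z_t).\tag{9}$$

If $c\beta_t\le25$, whiten by $A_t$ and apply (3) to $\eta\tilde Z_t$ in (8).

Otherwise do the same for $\eta\tilde Z_t'$, whose norm is at most $\frac12$. For the remaining part, whiten by $A_t+2\mu_tI$ instead. On the range of $Q^\perp$ we have $\lambda_a+2\mu_t\le5\lambda_a$, so this multiplies the spectral and Frobenius norms of $\tilde Z_t''$ by at most $5$. Apply (3) to the resulting matrix times $\eta/(c\beta_t)$. The cost is at most $25\eta^2\|\tilde Z_t''\|_F^2/(c\beta_t)$, which proves (9).

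Sum (9) over $t$, use $\Phi_1\ge0$, and evaluate the last $\Phi$ at $\Sigma\in\mathcal D$. This gives
$$\sum_t\Big[\eta\langle Z_t,\Sigma-A_t\rangle-\eta^2q_t(\tilde Z_t)-cD_{\mu_t}(\Sigma\|A_t)\Big]\le D(\Sigma\|A_0)\le d\log\Gamma.\tag{10}$$

*The gain in one step.* Condition on the past and on $\omega$. Let $X=A_\omega^{-1/2}\Sigma_\omega A_\omega^{-1/2}$, with eigenvalues $1+x_i\in[1/\Gamma,\Gamma]$. Note that $\langle Z_t,\Sigma-A_t\rangle=\langle W,X-I\rangle$.

By **F1**, both $X_1$ and $X_2$ equal $(1\pm\frac12)X$, except with probability $4e^{-\ell^2}$. In that case $\|W\|\le3$. With or without the replacement in Step 3, the bracket in (10) has second moment polynomial in $Kd\Gamma$. By Cauchy–Schwarz, at a cost of $O(\gamma/\ell)$ in expectation, we may ignore the replacement and condition on a value $X_1=(1\pm\frac12)X$.

Then $\mathbb EW=G(X-I)G$. Put $H=\langle G(X-I)G,\,X-I\rangle$. This expression is monotone in the positive semidefinite matrix $G$. Since $G^2\preceq G$ and $G\succeq\sqrt{2/3}\,(I+X)^{-1/2}$,
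$$\|\mathbb EW\|_F^2\le H,\qquad H\ge\frac23\sum_i\frac{x_i^2}{2+x_i}\ge\frac{D(\Sigma_\omega\|A_\omega)}{9\log\Gamma}.$$
The last step uses $\psi(x)\le2x^2/(2+x)$ for $x\ge-\frac12$. For $x_i<-\frac12$, it uses $\psi(x_i)\le\log\Gamma$ and $x_i^2/(2+x_i)\ge\frac16$.

The matrix $W-\mathbb EW$ is an average of $n$ independent centered copies of $zz^{\mathsf T}$, where $z=GA_\omega^{-1/2}y_\omega$ satisfies $\mathbb Ezz^{\mathsf T}\preceq2I$. By **F2**,
$$\begin{aligned}\mathbb E\,q_t(\tilde Z_t)&\le H+\frac1n\,\mathbb E\big[2\|QOz\|^2\|z\|^2+\vartheta_t\|z\|^4\big]\\&\le H+\frac{C\gamma}{\ell^2}\big(\operatorname{tr}(Q\Pi_\omega)+\vartheta_t(s+1)\big).\end{aligned}$$

Now average over $\omega$. We have $(\eta-\eta^2)/(9\log\Gamma)\ge3c$ and $\vartheta_t\le C\ell/\beta_t$. By Lemma 4(a) and (c), the conditional expectation of the $t$-th bracket in (10) is at least
$$c\,\Delta(A_t)-c\gamma-\frac{C\gamma}\ell\Big(j_t+\frac{s+1}{\beta_t}\Big).\tag{11}$$

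*Summation.* In slack steps, $\mu_t\in[\tau/s,\tau]$. In tight steps, the $\mu_t$ are either all infinite or within a factor $\Gamma$ of each other, because $A_0/\Gamma\preceq A_t\preceq A_0$. The $\mu_t$ therefore fall into $O(\ell)$ dyadic classes.

The $i$-th visit to a class has $\beta_t\ge i$, and there are at most $m$ steps. Hence $\sum_t(s+1)/\beta_t\le Cd\ell^2\le Cm$. Also $m\le\sum_tj_t\le2m$.

Whether step $t$ is executed depends only on the past. Thus (10) and (11) give
$$\mathbb E\sum_t\Delta(A_t)\le C\gamma m .$$
The randomly chosen step then satisfies $\mathbb E[\Delta(A_t)/j_t]\le C\gamma$. Markov's inequality and Lemma 4(b) complete the proof. ∎

Each $A_t$ solves a convex program that is polynomially conditioned after whitening by $A_0$. The proof is unchanged if first-order optimality holds only up to $\gamma/\ell$, so a round takes polynomial time.

### D. Proof of Theorem 1

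We first amplify Lemma 3. Validation gives $\tau\in[L(S_0),3L(S_0)]$. If $\tau=0$, any enlargement of $S_0$ is optimal. Otherwise, run Algorithm 2 $O(\log(1/\delta))$ times, validate the outputs, and keep the best. After rescaling $\varepsilon$, with probability $1-\delta$,
$$L(\hat S)\le L_s(V)+\varepsilon L(S_0).\tag{12}$$
We use only polylogarithmically many such rounds, so a union bound covers their failures. We may assume that $\varepsilon$ is small. We may also assume $k\le2r$, by leaving part of the budget unused.

*Improving.* Take $S_0$ from Lemma 2, and take $J=O(\log^3d)$ such that $L(S_0)\le2^{J-1}L^\star$. Let $g=\lfloor(k-r-1)/J\rfloor$. For $i=1,\dots,J$, obtain $S_i$ from $S_{i-1}$ by (12), with $s=r+ig$ and $V=\mathbb R^d$. Since $g+1\ge(k-r)/J$, this uses $\tilde O(rd/((k-r)\varepsilon^4))$ columns.

Iterating (12) gives $L(S_{J-1})\le3L^\star$. Hence $L(S_J)$ is within $3\varepsilon L^\star$ of the optimum for its dimension. By interlacing, each eigenvalue of the compression of $\Sigma$ to $S_J$ is at most the corresponding eigenvalue of $\Sigma$. These deficits sum to at most $3\varepsilon L^\star$. Thus $S_J$ contains an $r$-dimensional subspace with loss at most $(1+3\varepsilon)L^\star$.

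*Trimming.* Let $V=S_0+S_J$, with orthonormal basis $U$. Its dimension is at most $3r$. Let $e=P_V^\perp y$.

Sample $d'=\lceil Cr\log(2r)/\varepsilon^2\rceil$ rows independently, with probabilities $p_i$ proportional to the squared row norms of $U$. Let $F$ be the $d'\times d$ matrix that selects them and scales them by $(d'p_i)^{-1/2}$. Direct computation gives
$$\mathbb E_F\|Fe\|^2\le\|e\|^2,\qquad\mathbb E_F\|(FU)^{\mathsf T}Fe\|^2\le3r\|e\|^2/d'.$$
Moreover, $(FU)^{\mathsf T}FU=(1\pm\varepsilon)I$ with probability $0.9$, by the matrix Chernoff bound for leverage sampling [26]. So with probability at least $3/4$, this holds together with
$$\mathbb E_y\|Fe\|^2\le CL^\star,\qquad\mathbb E_y\|y'-P_Vy\|^2\le\varepsilon^2L^\star,\quad\text{where }y'=U(FU)^+Fy.$$

Let $L'$ be the loss for the columns $Fy$, which satisfy **A1**. For a subspace $T\subset V$, the Pythagorean theorem gives
$$\begin{aligned}a(T)&:=L(T)-L(V)=\mathbb E\operatorname{dist}(P_Vy,T)^2,\\a'(T)&:=L'(FT)-L'(FV)=(1\pm\varepsilon)\,\mathbb E\operatorname{dist}(y',T)^2 .\end{aligned}$$
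Therefore
$$|a'(T)-a(T)|\le C\varepsilon\big(a(T)+L^\star\big),\qquad L'(FV)\le CL^\star.\tag{13}$$

Apply $J$ rounds of (12) to $Fy$, with $s=r$, constraint $FV$ and starting subspace $FS_0$. This uses $\tilde O(rd'/\varepsilon^4)=\tilde O(r^2/\varepsilon^6)$ columns.

By (13), the starting loss is at most $C2^JL^\star$ and the constrained optimum is at most $CL^\star$. So the output $F\hat S$ minimizes $a'$ up to $C\varepsilon L^\star$. Using (13) again, $L(\hat S)\le(1+C\varepsilon)L^\star$.

Repeat the trimming $O(\log(1/\delta))$ times, validate, and rescale $\varepsilon$. ∎

### E. Proof of Theorem 2

Let $\lambda=\lambda_r(\Sigma)$, $\Psi=\Sigma-\Sigma_\star$ and $\alpha=(d-r)/(k-r)$. Let $\zeta=\Lambda^{-C_1}$, where $C_1$ is a large constant and $C_0$ is much larger than $C_1$. Then $dL^\star\le\zeta^2\lambda$.

For an $r$-dimensional subspace $S$ with orthonormal basis $U$, put $x=x(S)=\operatorname{tr}(P_S^\perp\Sigma_\star)$. We have
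$$L(S)-L^\star=x-\operatorname{tr}(P_S\Psi),\qquad\|P_{S^\star}^\perp U\|_F^2\le x/\lambda,\qquad\|\Psi\|\le L^\star .$$
It follows that
$$x/2\le L(S)-L^\star\le x,\qquad\|\Psi U\|_F\le L^\star\sqrt{x/\lambda}.\tag{14}$$

*One correction.* Suppose $x\le\zeta^2L^\star$. Then $S^\star=\operatorname{span}(U+H)$ for some $H$ with $U^{\mathsf T}H=0$. Let $\theta_\star=U^{\mathsf T}P_{S^\star}y$ and $M=\mathbb E\,\theta_\star\theta_\star^{\mathsf T}$. Then
$$M\succeq\tfrac\lambda2I,\qquad x=\|HM^{1/2}\|_F^2,\qquad\theta_\star^{\mathsf T}M^{-1}\theta_\star=y^{\mathsf T}\Sigma_\star^+y .$$

We first estimate $M$. Volume-sample a set of $r$ rows for $S$. By Lemma 1(a), with probability at least $0.9$,
$$\mathbb E_y\|w-\theta_\star\|^2\le CrL^\star\le C\zeta^2\lambda .$$
In that case $\mathbb E_yww^{\mathsf T}=(1\pm C\zeta)M$. Apply **F1**, and then **F3** in the metric $\|\log(M_1^{-1/2}M_2M_1^{-1/2})\|$. With $\Lambda^{O(C_1)}r$ columns, we obtain $\hat M=(1\pm C\zeta)M$ with probability $1-N^{-2}$.

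Next, for each fresh column, volume-sample $k$ rows and form
$$\Xi=\alpha P_S^\perp\big(\rho w^{\mathsf T}-\|\rho\|^2(U_\omega^+)^{\mathsf T}\big).$$
By Lemma 1(b), $\mathbb E\,\Xi=P_S^\perp\Sigma U=HM+P_S^\perp\Psi U$.

The main part of $\Xi$ is $\alpha\rho\theta^{\mathsf T}$. By Lemma 1(b),
$$\mathbb E\|\alpha\rho\theta^{\mathsf T}M^{-1/2}\|_F^2=\alpha\,\mathbb E\|e\|^2\|M^{-1/2}\theta\|^2\le(\kappa+CK^4\zeta)\,\alpha rL^\star .$$
The inequality follows from **F2**, from $\|e\|\le\operatorname{dist}(y,S^\star)+\|H\theta_\star\|$, and from $\mathbb E\|M^{-1/2}(\theta-\theta_\star)\|^2\le2\zeta^2$.

For the remainder, Lemma 1(a) and $\|\rho\|\le\|e\|$ give
$$\mathbb E\|(\Xi-\alpha\rho\theta^{\mathsf T})M^{-1/2}\|_F^2\le\frac{4\alpha^2r}\lambda\,\mathbb E\|e\|^4\le CK^4\zeta^2\alpha rL^\star .$$
Combining the two bounds,
$$\mathbb E\|\Xi M^{-1/2}\|_F^2\le(\kappa+CK^4\zeta)\,\alpha rL^\star.\tag{15}$$

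Given an estimate $\bar\Xi$ of $\mathbb E\,\Xi$, put $\hat H=\bar\Xi\hat M^{-1}$ and move to $\operatorname{span}(U+\hat H)$. The new value of $x$ is at most $\|(\hat H-H)M^{1/2}\|_F^2$. Also
$$\hat H-H=(\bar\Xi-\mathbb E\,\Xi)\hat M^{-1}+P_S^\perp\Psi U\hat M^{-1}+H(M\hat M^{-1}-I).$$
By (14),
$$\sqrt{x_{\rm new}}\le(1+C\zeta)\,\|(\bar\Xi-\mathbb E\,\Xi)M^{-1/2}\|_F+C\zeta\sqrt x.\tag{16}$$

*The schedule.* By Theorem 1 and (14), at most $\sqrt\zeta N$ columns give $x\le\zeta^2L^\star$, with probability $1-N^{-2}$.

Divide another $\sqrt\zeta N$ columns among $\lceil\log N\rceil$ corrections. In each, obtain $\bar\Xi$ by applying **F3** to batch means, in the norm $\|\cdot\hat M^{-1/2}\|_F$ and with failure probability $N^{-2}$. Recall that $R=\alpha r/N$, and that $1/N\le R\le\Lambda^{-C_0}$. By (15) and (16), the condition $x\le\zeta^2L^\star$ persists, and these corrections end with
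$$x\le CK^4\zeta^{-1/2}(\log N)^2RL^\star\le RL^\star/\zeta .$$

At least $(1-3\sqrt\zeta)N$ columns remain. Use them for one last correction, with $\bar\Xi$ the plain sample mean. Given that the earlier steps succeeded, (15) and (16) yield
$$\mathbb E\,x_{\rm new}\le(\kappa+CK^4\sqrt\zeta)RL^\star .$$
The earlier steps fail with probability $O(N^{-2}\log N)\le\varepsilon R/2$. By (14), $\operatorname{Risk}\le(\kappa+\varepsilon)R$. ∎

### F. Proof of Theorem 3

We may assume that the algorithm always observes exactly $k$ entries. Fix an orthogonal matrix $[U\ V]$, where $U$ has $r$ columns and all its $r\times r$ minors are nonzero. Let $B=U+\sigma VH$, where the $r(d-r)$ entries of $H$ are independent $\mathcal N(0,h^2)$. Then $B^{\mathsf T}B\succeq I$ and $L^\star=(d-r)\sigma^2$.

*The limit experiment.* For each $\omega$, let $E_\omega$ be an orthonormal basis of the $(k-r)$-dimensional space $\ker U_\omega^{\mathsf T}$. After padding, its columns lie in $\operatorname{span}V$. Hence $F_\omega=E_\omega^{\mathsf T}V_\omega$ has $k-r$ orthonormal rows.

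Observing $y_\omega$ is equivalent to observing $(U_\omega^+y_\omega,\ E_\omega^{\mathsf T}y_\omega/\sigma)$. Given $H$, this is a centered Gaussian vector. As $\sigma\to0$, its covariance tends to the nonsingular covariance of
$$(\theta,\ F_\omega H\theta+z'),\qquad z'\sim\mathcal N(0,I_{k-r}).\tag{17}$$
There are finitely many sets $\omega$ and only $N$ columns. So the total variation distance between the real transcript and that of model (17) tends to zero, uniformly over algorithms.

The relative excess loss is $\|P_{\hat S}^\perp B\|_F^2/((d-r)\sigma^2)$. If it is at most $1$, then $\hat S$ is within $O(\sigma)$ of $\operatorname{span}U$, with a constant depending on $H$. In that case $\hat S=\operatorname{span}(U+\sigma V\hat H)$ for some $\hat H$, and the relative excess loss equals
$$\big(1-O(\sigma^2)\big)\,\|\hat H-H\|_F^2/(d-r).$$
By dominated convergence over $H$, it suffices to bound from below the Bayes risk in model (17) for the loss $\min\{\|\hat H-H\|_F^2/(d-r),\,1\}$.

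*The Bayes risk.* However the sets $\omega_t$ are chosen, the posterior of $H$ is Gaussian, with precision matrix
$$\mathcal P=h^{-2}I+\sum_{t\le N}\theta_t\theta_t^{\mathsf T}\otimes F_{\omega_t}^{\mathsf T}F_{\omega_t}.$$
Its expected trace is $r(d-r)/h^2+(k-r)rN$.

By Anderson's inequality [27], shifting a centered Gaussian cannot increase the probability of a ball centered at the origin. So the posterior mean is an optimal $\hat H$.

For this choice, let $u=\|\hat H-H\|_F^2/(d-r)$, and let $T=\operatorname{tr}(\mathcal P^{-1})/(d-r)$ be its posterior mean. Under the posterior, $\mathbb Eu^2\le3T^2$. Cauchy–Schwarz then gives
$$\mathbb E\min\{u,1\}\ge\mathbb E\frac u{1+u}\ge\frac{T^2}{T+3T^2}=\frac1{1/T+3}.$$

Since $\operatorname{tr}(\mathcal P)\operatorname{tr}(\mathcal P^{-1})\ge r^2(d-r)^2$, averaging over the transcript gives
$$\mathbb E\,\frac1T\le\frac1{rh^2}+\frac1R .$$
By Jensen's inequality, the Bayes risk is at least $\big(1/(rh^2)+1/R+3\big)^{-1}$. Letting $h\to\infty$ gives $R/(1+3R)$. ∎

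## V. Conclusions

We have shown that the noiseless count $r(d-r)/(k-r)$ also governs adaptive LRMC with noise, without any coherence assumption. For $k\le2r$ and $d-r\ge r(k-r)$, it gives the number of columns up to logarithmic factors, for every covariance. For every budget, it gives the small-noise minimax error with the exact constant.

We do not claim that the power of $\varepsilon$ in Theorem 1, the terms $d+r^2$ in $N_0$, or the noise condition in Theorem 2 are optimal. Our results assume independent sub-Gaussian columns and allow any set of $k$ rows to be observed. They do not cover the heavier tails or the arbitrary families of admissible sets considered in [1].

## References

[1] D. Pimentel-Alarcón and R. Nowak, *Adaptive strategy for restricted-sampling noisy low-rank matrix completion*, IEEE CAMSAP, 2015.

[2] E. Candès and B. Recht, *Exact matrix completion via convex optimization*, Foundations of Computational Mathematics, 2009.

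[3] A. Krishnamurthy and A. Singh, *Low-rank matrix and tensor completion via adaptive sampling*, Neural Information Processing Systems, 2013.

[4] A. Krishnamurthy and A. Singh, *On the power of adaptivity in matrix completion and approximation*, arXiv:1407.3619, 2014.

[5] M.-F. Balcan and H. Zhang, *Noise-tolerant life-long matrix completion via adaptive sampling*, Neural Information Processing Systems, 2016.

[6] K. Srivastava and D. Pimentel-Alarcón, *A perturbation bound on the subspace estimator from canonical projections*, arXiv:2206.14278, 2022.

[7] A. Gonen, D. Rosenbaum, Y. Eldar and S. Shalev-Shwartz, *Subspace learning with partial information*, Journal of Machine Learning Research, 2016.

[8] C. Kim and M. Bayati, *Recommendation on a budget: column space recovery from partially observed entries with random or active sampling*, arXiv:2002.11589, 2020.

[9] A. Saad-Falcon, B. Ancelin and J. Romberg, *Global convergence of adaptive sensing for principal eigenvector estimation*, arXiv:2505.10882, 2025.

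[10] C. Musco and D. Woodruff, *Sublinear time low-rank approximation of positive semidefinite matrices*, IEEE FOCS, 2017.

[11] A. Bakshi, N. Chepurko and D. Woodruff, *Robust and sample optimal algorithms for PSD low-rank approximation*, IEEE FOCS, 2020.

[12] H. Avron and C. Boutsidis, *Faster subset selection for matrices and applications*, SIAM Journal on Matrix Analysis and Applications, 2013.

[13] M. Dereziński and M. Warmuth, *Reverse iterative volume sampling for linear regression*, Journal of Machine Learning Research, 2018.

[14] L. Balzano, R. Nowak and B. Recht, *Online identification and tracking of subspaces from highly incomplete information*, Allerton, 2010.

[15] J. Demmel, L. Grigori, M. Gu and H. Xiang, *Communication avoiding rank revealing QR factorization with column pivoting*, SIAM Journal on Matrix Analysis and Applications, 2015.

[16] P. Indyk, S. Mahabadi, S. Oveis Gharan and A. Rezaei, *Composable core-sets for determinant maximization: a simple near-optimal algorithm*, International Conference on Machine Learning, 2019.

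[17] M. Mutný, M. Dereziński and A. Krause, *Convergence analysis of block coordinate algorithms with determinantal sampling*, AISTATS, 2020.

[18] G. Blekherman, S. Dey, K. Shu and S. Sun, *Hyperbolic relaxation of k-locally positive semidefinite matrices*, arXiv:2012.04031, 2020.

[19] T. Speed and H. Kiiveri, *Gaussian Markov distributions over finite graphs*, Annals of Statistics, 1986.

[20] E. Hazan, A. Agarwal and S. Kale, *Logarithmic regret algorithms for online convex optimization*, Machine Learning, 2007.

[21] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, in Compressed Sensing, Cambridge University Press, 2012.

[22] D. Hsu and S. Sabato, *Loss minimization and parameter estimation with heavy tails*, Journal of Machine Learning Research, 2016.

[23] A. Kulesza and B. Taskar, *Determinantal point processes for machine learning*, Foundations and Trends in Machine Learning, 2012.

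[24] M. Gu and S. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM Journal on Scientific Computing, 1996.

[25] L. Gårding, *An inequality for hyperbolic polynomials*, Journal of Mathematics and Mechanics, 1959.

[26] D. Woodruff, *Sketching as a tool for numerical linear algebra*, Foundations and Trends in Theoretical Computer Science, 2014.

[27] T. Anderson, *The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities*, Proceedings of the American Mathematical Society, 1955.
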